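# Producer Equilibria and Dynamics in Large Engagement Games: A Trichotomy for a Class of Proportional Serving Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system's content-serving rule determines the game that producers play when they compete for engagement. We ask which rules make the outcome of this game predictable. We consider rules that serve content with probability proportional to φ(z), where z is the user's score for the content, φ is increasing and analytic, and zφ(z) is convex. For the many-producer limit, with each producer targeting one embedded feature, we classify the complexity of computing an approximate equilibrium.

For the inverse-gap weights φ(z) ∝ 1/(a − z), the problem is a convex program. For every other weight with φ(0) > 0, including softmax at any fixed temperature, it has a polynomial-time approximation scheme but is PPAD-complete at inverse-polynomial accuracy. For every weight with φ(0) = 0, including the linear-proportional rule, it is PPAD-complete for every constant approximation factor.

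The inverse-gap rules are also exceptional unconditionally. Under them, equilibrium user utilities are unique, and best-response and no-regret dynamics approach these utilities, on average, up to an error that vanishes as the market grows. Under every other rule in the class, suitable user populations approximate an embedded copy of any compact equilibrium set, or of any Lipschitz flow on a bounded region and time interval. Best-response dynamics can then run for exponentially long.

## 1 Introduction

Producers on content platforms adapt to the recommender system. A platform that wants to evaluate a content-serving rule must therefore predict what will be produced once the rule is in place.

Acharya, Vangala, Wang and Ziani (2025) model this problem as an *engagement game*. A producer's reward is the probability of being shown, multiplied by the user's score for the content. They study softmax and linear-proportional serving, and argue by convexity that each producer targets a single embedded feature at equilibrium. They then search for equilibria by best-response dynamics. On their data, the search almost always finds a unique equilibrium, in a number of steps roughly linear in the number of producers. They give no convergence guarantee, suggest that heuristics may be unavoidable, and leave no-regret dynamics and signed embeddings open.

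Our goal is to determine when equilibria can be computed and learned. We answer this for a class of rules that contains both of theirs. We focus on markets with many producers, where approximate pure equilibria always exist.

**Summary of contributions.** The results below concern the *admissible* weights φ of Assumption 2.1.

- In Section 2, we define the large-market limit and relate it to the game with polynomially many producers.
- In Section 3, we prove our main result, a trichotomy for computing approximate large-market equilibria. Unless PPAD has polynomial-time algorithms, only the inverse-gap rules admit a fully polynomial approximation scheme. Under the linear-proportional rule in dimension $d$, it is PPAD-hard even to assign producers to single features so that none can gain more than a factor $d^{1/12}$. Under softmax, every constant factor is hard once the temperature is part of the input.
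- In Section 4, we show that inverse-gap equilibria solve an Eisenberg–Gale-type program. We bound the distance between the equilibrium user utilities and those under best-response and no-regret play. These bounds allow signed embeddings.
- In Section 5, we show that every other admissible rule is universal, in that it can approximate prescribed equilibrium sets and prescribed dynamics. In particular, at each softmax temperature there is a population in dimension 8 on which the heuristic of Acharya et al. takes exponentially many steps with high probability.

### 1.1 Related work

**Exposure games.** Hron et al. (2023) and Jagadeesan et al. (2023) study producers who choose embeddings to maximize exposure. Madmon et al. (2024) characterize the proportional ranking functions that make their exposure game concave, and deduce convergence of no-regret dynamics. In a large market, our producers' utilities are instead convex in their own content.

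**Engagement games.** The closest work is Acharya et al. (2025), whose model we use. They describe equilibria explicitly for single-minded users under linear-proportional serving. Yao et al. (2023a) bound the price of anarchy over coarse correlated equilibria, which sidesteps the computation of Nash equilibria.

**Mechanism design.** Ben-Porat and Tennenholtz (2018) obtain a potential game by sometimes showing no content, and Yao et al. (2023b) do so by redesigning rewards. The inverse-gap rule always shows content and keeps engagement as the reward. Its form and name come from exploration in contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020). Here the pole $a$ is fixed before producers move.

**Complexity and universality.** Our reductions start from Pure-Circuit (Deligkas et al., 2022). Bichler et al. (2026) use that problem to prove hardness, alongside an approximation scheme, for discrete Tullock contests with heterogeneous costs. Our producers are identical and have no costs. Chen et al. (2017) prove hardness for whole families of market utilities, and Skopalik and Vöcking (2008) prove PLS-hardness of large-factor approximation in congestion games. Section 5 is an analogue of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974; Mas-Colell, 1977) and of the universality of replicator dynamics in matrix games (Andrade et al., 2021).

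We borrow three further ideas. These are high-stakes gadgets that equalize the masses of blocks (Daskalakis et al., 2009), enumeration of sparse strategies (Lipton et al., 2003), and the analysis of learning through a concave or approximate potential (Blum et al., 2006; Candogan et al., 2013).

## 2 Our model

**Producers and users.** Each of $n$ producers chooses content $s_i$ in $\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_1\le1\}$. There are $K$ users $c_1,\dots,c_K\in\mathcal S\setminus\{0\}$, with repetitions allowed. User $k$ gives content $s$ the score $c_k^\top s$. We write $\mathcal B=\{e_1,\dots,e_d\}$ and $\gamma=\min_k\|c_k\|_\infty$.

**Content-serving rule.** User $k$ sees producer $i$ with probability $\phi(c_k^\top s_i)/\sum_j\phi(c_k^\top s_j)$, where $0/0=0$. Put $h(z)=z\phi(z)$.

**Assumption 2.1 (Admissible weights).** The weight $\phi$ is real-analytic on a neighborhood of $[0,1]$. On $[0,1]$ it is non-negative and strictly increasing, and $h$ is convex. In complexity statements, $\phi$ is also computable to $b$ bits in time polynomial in $b$.

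Examples are the *softmax* weights $e^{z/\tau}$, the *linear-proportional* weight $z$, and the *inverse-gap* weights $1/(a-z)$ with $a>1$. We identify weights that differ by a positive factor.

**Producer utilities.** Producer $i$ receives
$$u_i(s)=\sum_{k}\frac{h(c_k^\top s_i)}{\sum_j\phi(c_k^\top s_j)}.$$
A profile is an *$\alpha$-NE* if $u_i(s',s_{-i})\le\alpha\,u_i(s)$ for all $i$ and all $s'\in\mathcal S$. It is *single-feature* if it lies in $\mathcal B^n$.

**Large markets.** Let $\Delta$ be the probability simplex in $\mathbb R^d$, and let $x\in\Delta$ give the fraction of producers on each feature. A producer on feature $f$ earns $U_f(x)/n$, where
$$Z_k(x)=\sum_f x_f\,\phi(c_k(f)),\qquad U_f(x)=\sum_k\frac{h(c_k(f))}{Z_k(x)}.$$
Since $h$ is convex and $h(0)=0$,
$$h(c^\top s)\le\sum_f s(f)\,h(c(f)).\tag{1}$$
So a producer who is too small to affect the $Z_k$ always has a best response in $\mathcal B$.

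**Definition 2.2.** A point $x\in\Delta$ is an *$\alpha$-equilibrium* if all $Z_k(x)>0$ and $\max_gU_g(x)\le\alpha\,U_f(x)$ whenever $x_f>0$. An *equilibrium* is a $1$-equilibrium.

We write $\operatorname{gap}(x)=\max_fU_f(x)-x^\top U(x)$. The next lemma is proved in Appendix A.

**Lemma 2.3.** Let $\phi$ be admissible, $\alpha\ge1$ and $0<\varepsilon\le1$.

(a) An equilibrium exists, and finding a $(1+\varepsilon)$-equilibrium is in PPAD.

(b) Let $n\ge3(d+1)\alpha K/(\gamma\varepsilon)$. The feature frequencies of a single-feature $\alpha$-NE form a $(1+\varepsilon)\alpha$-equilibrium. Conversely, every $\alpha$-equilibrium rounds to a single-feature $(1+\varepsilon)\alpha$-NE.

(c) There is a constant $C=C(\phi)$ with the following property. If $1/n\le\zeta\le(\gamma\varepsilon/(2K))^C$, then any $(1+\zeta)$-NE in $\mathcal S^n$ can be converted to a $(1+\varepsilon)$-equilibrium in polynomial time.

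**Dynamics.** By *best-response dynamics* we mean Algorithm 1 of Acharya et al., without its iteration cap. Producers start at independent uniform elements of $\mathcal B$. At each step, a producer is drawn uniformly from those who can improve within $\mathcal B$, and moves to a best response in $\mathcal B$.

The *replicator dynamics* are $\dot x_f=x_f\,(U_f(x)-x^\top U(x))$. They are the continuous-time form of multiplicative weights.

## 3 Equilibrium Complexity

The input is an explicit list of users with rational coordinates.

**Theorem 3.1 (Trichotomy).** Fix an admissible weight $\phi$, and let $0<\varepsilon\le1$.

1. If $\phi$ is inverse-gap, a $(1+\varepsilon)$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$.
2. If $\phi(0)>0$ and $\phi$ is not inverse-gap, a $(1+\varepsilon)$-equilibrium can be found in time $d^{O_\phi(1/\varepsilon)}$ times a polynomial. Finding a $(1+d^{-6})$-equilibrium is PPAD-complete.
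3. If $\phi(0)=0$, finding an $\alpha$-equilibrium is PPAD-complete for every constant $\alpha>1$. For $\phi(z)=z$, this holds even for $\alpha=d^{1/12}$.

The approximation scheme of part 2 does not survive as the softmax temperature falls.

**Theorem 3.2.** For softmax serving with $1/\tau$ given in unary as part of the input, finding an $\alpha$-equilibrium is PPAD-hard for every constant $\alpha>1$.

In all our reductions, $d$, $K$ and $1/\gamma$ are polynomially bounded. Taking $n$ to be a large enough polynomial in Lemma 2.3 therefore gives the following.

**Corollary 3.3.** Let $n$ be given in unary. For every admissible weight other than inverse-gap, finding a $(1+n^{-1/2})$-NE in $\mathcal S^n$ is PPAD-hard. In the settings of Theorem 3.1(3) and Theorem 3.2, finding a single-feature $\alpha$-NE is PPAD-hard for every constant $\alpha>1$. In both cases the requested profile exists in the hard instances.

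Informally, a feature crowds out its rivals in proportion to $\phi$, but earns in proportion to $h$. With exposure rewards the two would coincide, and $U$ would be the gradient of the concave function $\sum_k\log Z_k$. With engagement rewards, such a potential survives when $h$ is an affine function of $\phi$. This is exactly the inverse-gap case. Otherwise, one group of producers can influence another almost without being influenced back, and this is enough to build circuits.

### 3.1 Proof of Theorems 3.1 and 3.2

Membership in PPAD is Lemma 2.3(a).

**The algorithm in part 1.** For $\phi=1/(a-z)$ we have $h=a\phi-1$. With $\Phi=a\sum_k\log Z_k$, this gives
$$U_f=\partial_f\Phi-\sum_k 1/Z_k .$$
The last term does not depend on $f$. Hence $\operatorname{gap}(x)$ is the largest derivative of $\Phi$ in a direction $e_f-x$.

Let $R=a/(a-1)$. Along these directions, the first and second derivatives of $\Phi$ are at most $aKR^2$ in absolute value. Therefore
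$$\max\Phi-\Phi(x)\ge\operatorname{gap}(x)^2/(2aKR^2).$$
The ellipsoid method maximizes the concave function $\Phi$ to $b$ bits in polynomial time. Claim A.1 then turns a point of small gap into a $(1+\varepsilon)$-equilibrium.

**The algorithm in part 2.** Choose $\Lambda$ with $\phi(z)-\phi(0)\le\Lambda\phi(0)z$ on $[0,1]$. Since $\|c_k\|_1\le1$ and $Z_k\ge\phi(0)$,
$$|Z_k(x')-Z_k(x)|\le\Lambda\|x'-x\|_\infty\,Z_k(x)\qquad\text{for }x,x'\in\Delta .$$
Let $q=\lceil6\Lambda/\varepsilon\rceil$. Round each coordinate of an equilibrium to an adjacent multiple of $1/q$, preserving the sum and the zeros. The result is a $(1+\varepsilon/2)$-equilibrium. There are at most $d^q$ such grid points, and we test each of them numerically.

**The source problem.** A Pure-Circuit instance has $m$ nodes, each of which is the output of exactly one gate. Every gate involves three distinct nodes. A solution assigns values in $\{0,1,\bot\}$ subject to the following constraints.

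- NOR$(u,v;w)$: if both inputs are $0$ then $w=1$, and if some input is $1$ then $w=0$.
- PURIFY$(u;v,w)$: at least one of $v,w$ is in $\{0,1\}$, and if $u\in\{0,1\}$ then $v=w=u$.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). By copying nodes through trees of PURIFY gates, we may assume that each node is an input of at most one gate. By taking disjoint copies, we may assume that $m$ is large.

**Hardness in part 3 and Theorem 3.2.** It suffices to treat integers $\alpha\ge2$. Put $\Gamma=4\alpha$ and $M=4\Gamma^6$. The construction uses an integer $T$, the number $N=4\Gamma^4T$, and rational scores $0<\sigma_j<t_j$ for $j=1,2$, with $1/t_j$ an integer. Writing $\rho_j=\phi(\sigma_j)/\phi(t_j)$, we require
$$\begin{gathered}\frac1{2\Gamma}\le\rho_1\le\frac1\Gamma,\qquad \sigma_2=\frac{t_2}{M},\qquad\Gamma\le\rho_2T\le2\Gamma,\\ t_1\le\frac1{2N+1},\qquad t_2\le\frac12,\qquad\phi(t_j)\ge2\Gamma mN\,\phi(0).\end{gathered}\tag{2}$$
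We choose these parameters at the end.

Every feature $f$ has a size $\omega_f$ and a set of *inhibitors*. Each node $w$ has a *driver* feature $r_w$ and a *bundle* of $N$ features. A NOR gate with output $w$ has one further feature $o_w$.

| Feature | Inhibitors | Size |
|---|---|---|
| each member of the bundle of $w$ | $r_w$ | $1$ |
| $r_v$, for PURIFY$(u;v,w)$ | the bundle of $u$ | $T$ |
| $r_w$, for PURIFY$(u;v,w)$ | the bundle of $u$ | $2\Gamma T$ |
| $o_w$, for NOR$(u,v;w)$ | the bundles of $u$ and $v$ | $2\Gamma^2T$ |
| $r_w$, for NOR$(u,v;w)$ | $o_w$ | $T$ |

Bundle members have type $2$, and all other features have type $1$. For each feature $f$ of type $j$, create $2\omega_f/t_j$ identical users. They have score $t_j$ on $f$, score $\sigma_j$ on each inhibitor of $f$, and score $0$ elsewhere. By (2), they lie in $\mathcal S$.

Let $x$ be an $\alpha$-equilibrium. Since $U$ is homogeneous of degree $-1$, we may rescale $x$, leaving the simplex, so that $\max_fU_f=1$. For $f$ of type $j$, let $I_f$ be $\rho_j$ times the total mass of its inhibitors.

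**Claim 3.4.** For every $f$ we have $x_f\ge\omega_f-I_f$. If $I_f\ge\Gamma\omega_f$, then $x_f=0$.

*Proof.* The users created for $f$ contribute
$$\pi_f=\frac{2\omega_f}{x_f+I_f+\beta_f}\le1$$
to $U_f$, where $0\le\beta_f\le\|x\|_1\phi(0)/\phi(t_j)$. They contribute $\pi_f\rho_j\sigma_j/t_j$ to each inhibitor of $f$, and nothing to other features.

A driver inhibits $N$ features of type $2$, and earns at most $N\rho_2/M\le2/\Gamma$ from their users. Any other feature inhibits at most two features, both of type $1$, and earns at most $2\rho_1\le2/\Gamma$ from their users. Thus $U_f\le\pi_f+2/\Gamma$ for all $f$.

If $x_f>0$, then $U_f\ge1/\alpha=4/\Gamma$. So $\pi_f\ge2/\Gamma$, which gives $x_f+I_f\le\Gamma\omega_f$. This proves the second assertion. It also gives $\|x\|_1\le\Gamma\sum_f\omega_f\le2\Gamma mN$. By (2), $\beta_f\le1\le\omega_f$, and the first assertion follows from $\pi_f\le1$. ∎

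By the claim, if $x_{r_w}=0$ then the bundle of $w$ has mass at least $N$. If $x_{r_w}\ge T$, then the bundle has mass $0$. Give $w$ the value $1$ if its driver is unused, the value $0$ if its bundle is unused, and the value $\bot$ otherwise. This assignment depends only on the support of $x$.

An input of value $0$ contributes no inhibition. An input of value $1$ contributes at least $\rho_1N\ge2\Gamma^3T$, which is at least $\Gamma$ times every size. We now check the gates.

- *PURIFY.* Both drivers have the same inhibition $I$. If $u=0$, both have mass at least $T$, so $v=w=0$. If $u=1$, both are unused, so $v=w=1$. In all cases, either $I\ge\Gamma T$ and $v=1$, or $I<\Gamma T$, in which case $x_{r_w}\ge T$ and $w=0$.
- *NOR.* If both inputs are $0$, then $x_{o_w}\ge2\Gamma^2T$. So $I_{r_w}\ge\Gamma T$ and $w=1$. If some input is $1$, then $x_{o_w}=0$. So $x_{r_w}\ge T$ and $w=0$.

It remains to satisfy (2) in each of the three settings.

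*A fixed weight with $\phi(0)=0$, and constant $\alpha$.* Take $t_2=1/2$, $T=\lceil\Gamma/\rho_2\rceil$ and $t_1=1/(2N+1)$. A suitable rational $\sigma_1$ exists by continuity. All these parameters are constants.

*The weight $\phi(z)=z$.* The same choice, with $\sigma_1=t_1/\Gamma$, gives $N=16\Gamma^{11}$ and $d\le2mN=2^{27}m\alpha^{11}$. Take $\alpha=2^{27}m$. The instance has polynomial size, and $d^{1/12}\le\alpha$.

*Softmax, and constant $\alpha$.* Let $J=\lceil\log_2(16\Gamma^6m)\rceil$, and take an integer $T$ between $\Gamma e^{J(M-1)}$ and twice that number. Put
$$t_1=t_2=\frac1{2N+1},\qquad\frac1\tau=JM(2N+1),\qquad\sigma_1=t_1-\tau\lambda,$$
where $\lambda\in[\ln\Gamma,\ln 2\Gamma]$ is rational. Then $\rho_1=e^{-\lambda}$ and $\rho_2=e^{-J(M-1)}$. Moreover,
$$2\Gamma mN\le16\Gamma^6m\,e^{J(M-1)}\le e^{JM}=\phi(t_j).$$
Since $M$ is constant, $T$, $N$ and $1/\tau$ are polynomial in $m$. This proves part 3 and Theorem 3.2.

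**Blocks and anchors.** The next construction is used for part 2 and again in Section 5. It applies to any admissible weight.

Take $d=4m$ features, in $m$ blocks of four. Let $\chi_i$ equal $(1,1,-1,-1)$ on block $i$ and $0$ elsewhere. We call the features of a block positive or negative accordingly. Define
$$X(y)=\frac1{4m}\Big(\mathbf 1+\sum_iy_i\chi_i\Big),\qquad y_i(x)=m\,\chi_i^\top x,\qquad x^\perp=x-X(y(x)).\tag{3}$$
The map $X$ embeds $[-1,1]^m$ affinely in $\Delta$. The vector $x^\perp$ is orthogonal to $\mathbf 1$ and to every $\chi_i$.

A *pair* consists of a positive and a negative feature of the same block. For each of the $4m$ pairs $\ell$, create an *anchor* user with score $1/2$ on $\ell$ and $0$ elsewhere. Write $x(\ell)$ for the mass of $\ell$. The anchors generate the payoff vector $H=\nabla\Phi_0$, where
$$\Phi_0(x)=\kappa_1\sum_\ell\log(\kappa_0+x(\ell)),\qquad\kappa_0=\frac{\phi(0)}{\phi(\frac12)-\phi(0)},\qquad\kappa_1=\frac{h(\frac12)}{\phi(\frac12)-\phi(0)}.$$
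Note that $\chi_i^\top H=0$. Put $G(x)=\Phi_0(X(0))-\Phi_0(x)$ and $\kappa_2=\kappa_1/(1+\kappa_0)^2$.

**Claim 3.5.** At every $x\in\Delta$ where $H$ is finite,
$$\kappa_2\|x^\perp\|_2^2\le G(x)\le-H(x)^\top x^\perp\le\max_fH_f(x)-x^\top H(x).$$

*Proof.* We have $x(\ell)=\frac1{2m}+x^\perp(\ell)$ and $\sum_\ell x^\perp(\ell)=0$. Strong concavity of the logarithm gives $G\ge\frac{\kappa_2}2\sum_\ell x^\perp(\ell)^2$. On a block where $x^\perp=(\xi_1,\dots,\xi_4)$, we have $\xi_1+\xi_2=\xi_3+\xi_4$. Its four pairs therefore contribute $2\|\xi\|_2^2+2(\xi_1+\xi_2)^2$ to this sum, which proves the first inequality. The other two follow from concavity, since $G\le H^\top(X(0)-x)=-H^\top x^\perp$. ∎

We will add further users with positive rational weights. Let $L$ be their payoff vector, and put $D_i=\chi_i^\top L$. For rational $\delta>0$, repeating users produces a population whose payoff vector is a positive multiple of
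$$U=H+\delta L,\qquad\text{for which}\qquad\chi_i^\top U=\delta D_i.\tag{4}$$
The multiple only affects the time scale of the replicator dynamics, so we omit it.

**Sensors and actuators.** A *pattern* is a vector $P$ of four scores. Write $\phi[P]=\phi(P_1)+\phi(P_2)-\phi(P_3)-\phi(P_4)$, and define $h[P]$ likewise. Passing to the *mirror* $\bar P=(P_3,P_4,P_1,P_2)$ negates both quantities.

Suppose a user has pattern $P$ on block $i$. The user's denominator $Z(X(y))$ has slope $\phi[P]/(4m)$ in $y_i$, and the user contributes $h[P]/Z$ to $D_i$. The next claim separates these two effects.

**Claim 3.6.** Suppose $\phi$ is not inverse-gap, and let $0<\bar z\le1$. Among patterns with entries in $(0,\bar z)$ there are

- an *actuator* $P$, with $\phi[P]=0<h[P]$;
- a continuous path of *sensors* $(Q_t)_{t\in[-1,1]}$, with $h[Q_t]=0$ and $\phi[Q_{-1}]<0<\phi[Q_1]$.

*Proof.* Suppose that $h=a\phi-b$ on $(0,\bar z)$. By analyticity, $(a-z)\phi(z)=b$ on $[0,1]$. Positivity and monotonicity of $\phi$ force $b>0$ and $a>1$, so $\phi$ is inverse-gap.

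Hence neither $h\circ\phi^{-1}$ nor its inverse is affine on the corresponding interval. Being continuous, neither preserves all midpoints. So there are scores with $\phi(z_1)+\phi(z_2)=2\phi(z_3)$ and $h(z_1)+h(z_2)\ne2h(z_3)$. Take $P=(z_1,z_2,z_3,z_3)$ or its mirror.

Exchanging the roles of $\phi$ and $h$ gives $Q_1$. Now move its entry $z_1$ continuously to $z_2$, adjusting $z_3$ to keep $h[\cdot]=0$. This deforms $Q_1$ to a constant pattern. The mirrored deformation continues the path to $\bar Q_1$. ∎

**Hardness in part 2.** Normalize $\phi(0)=1$. Implied constants in this paragraph and the next ones depend only on $\phi$. Apply Claim 3.6 with $\bar z=1/8$, and perturb to obtain rational patterns $P,Q$ with
$$h[P]>0,\qquad\phi[Q]>0,\qquad|\phi[P]|\le10^{-3}\phi[Q],\qquad|h[Q]|\le10^{-3}h[P].$$
Use one block for each node. For NOR$(u,v;w)$, put $F_w(y)=-1-y_u-y_v$. For PURIFY$(u;v,w)$, put $F_v(y)=y_u-\frac12$ and $F_w(y)=y_u+\frac12$. We build $L$ from the following users, whose unspecified scores are $0$.

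- For a term $-y_j$ of $F_i$, take two users of weight $2m/(h[P]\phi[Q])$. They have patterns $(P,Q)$ and $(\bar P,\bar Q)$ on blocks $(i,j)$.
- For a term $+y_j$, do the same with $Q$ and $\bar Q$ exchanged.
- For a constant term $\beta$, take one user of weight $|\beta|/h[P]$. Its pattern on block $i$ is $P$ if $\beta>0$ and $\bar P$ otherwise.

Replace the constants $1/h[P]$ and $2/(h[P]\phi[Q])$ in these weights by rationals, with relative error at most $10^{-3}$. Take $\delta=m^{-5}$ in (4).

All denominators are at least $1$, so $H_f=O(1)$ and $L_f=O(m)$. Let $x$ be a $(1+d^{-6})$-equilibrium, and put $y=y(x)$. Then $\operatorname{gap}(x)=O(m^{-6})$, so $\max_fH_f-x^\top H=O(m^{-4})$. Claim 3.5 gives $\|x^\perp\|_2=O(m^{-2})$. Since $x\ge0$, it follows that $|y_i|\le1+O(1/m)$.

The two users for a term $-y_j$ of $F_i$ have denominators $Z,\bar Z=1+O(1/m)$, and
$$\frac1Z-\frac1{\bar Z}=-\frac{\phi[P]\,y_i+\phi[Q]\,y_j}{2m}+O(m^{-2}).$$
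Before the rounding of weights, their contribution to $D_i$ is therefore
$$-y_j-\frac{\phi[P]}{\phi[Q]}\,y_i+O(1/m).$$
Their contribution to $D_j$ is $h[Q]/h[P]$ times this. Terms $+y_j$ are symmetric, and a constant term contributes $\beta+O(1/m)$. Each block takes part in at most five terms. So for large $m$ we have $|D_i(x)-F_i(y)|\le0.1$ for all $i$.

Suppose that $F_i(y)\ge0.4$. Then $\chi_i^\top U\ge0.3\,\delta$, so some negative feature $f$ of block $i$ has $U_f\le\max_gU_g-0.15\,\delta$. For large $m$, this deficit exceeds $d^{-6}\max_gU_g$. Hence
$$0=x_f=\frac{1-y_i}{4m}+O(m^{-2}),$$
and $y_i\ge0.9$. In the same way, $F_i(y)\le-0.4$ implies $y_i\le-0.9$.

Give node $i$ the value $1$ if $y_i\ge0.9$, the value $0$ if $y_i\le-0.9$, and $\bot$ otherwise. At a NOR gate, two inputs $0$ give $F_w\ge0.8$, and one input $1$ gives $F_w\le-0.9+O(1/m)$. At a PURIFY gate, an input in $\{0,1\}$ gives both $F_v$ and $F_w$ the sign of $y_u$ and absolute value at least $0.4$. For any input, one of $|F_v|,|F_w|$ is at least $1/2$. So all gates are satisfied, which completes the proof. ∎

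## 4 Equilibria under the Inverse-Gap Rule

We now allow a more general model. Producers choose from any nonempty compact set $\mathcal S\subset\mathbb R^d$, embeddings may be signed, and each user has a pole $a_k>\max_{s\in\mathcal S}|c_k^\top s|$. User $k$ is served with the weights $w_k(s)=1/(a_k-c_k^\top s)$. Put
$$A=\sum_ka_k,\qquad R=\max_k\frac{\max_sw_k(s)}{\min_sw_k(s)}.$$

For a distribution $\nu$ of content, let $Z_k(\nu)=\int w_k\,d\nu$. We call $\nu$ an equilibrium if it is concentrated on the maximizers of $s\mapsto\sum_k(c_k^\top s)\,w_k(s)/Z_k(\nu)$. The identity $(c_k^\top s)\,w_k(s)=a_kw_k(s)-1$ shows that user $k$'s expected engagement is $W_k(\nu)=a_k-1/Z_k(\nu)$. Define
$$\Phi(\nu)=\sum_ka_k\log Z_k(\nu)=-\sum_ka_k\log\big(a_k-W_k(\nu)\big),\qquad\operatorname{Err}(\nu)=\max\Phi-\Phi(\nu).$$
We identify a profile with its empirical distribution.

**Theorem 4.1.** Under the inverse-gap rule:

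1. The equilibria are exactly the maximizers of $\Phi$. They all give the same user utilities $W^*$, which are Pareto optimal among content distributions served by this rule. Moreover,
$$\sum_k\frac{(W_k(\nu)-W_k^*)^2}{a_k}\le8R^2\operatorname{Err}(\nu).$$
2. Let $s^1,\dots,s^T\in\mathcal S^n$ be any profiles, with regrets $\operatorname{Reg}_i=\max_{s'}\sum_t\big(u_i(s',s^t_{-i})-u_i(s^t)\big)$. Then
$$\frac1T\sum_t\operatorname{Err}(s^t)\le\frac1T\sum_i\operatorname{Reg}_i+\frac{2AR^2}n.$$
3. Run best-response dynamics over $\mathcal S$ from any start, keeping the profile fixed if they stop. Then
$$\mathbb E\operatorname{Err}(s^t)\le e^{-t/n}A\log R+\frac{3AR^2}n.$$
4. For the users and strategies of Section 2, with $a_k=(1+\tau)\|c_k\|_\infty$ and $\tau>0$,
$$\sum_kW_k^*\ge\big(1-(d-1)\tau\big)\sum_k\|c_k\|_\infty.$$

**Interpretation of the theorem.** Competition minimizes a weighted geometric mean of the users' shortfalls $a_k-W_k$. This is a program of the type introduced by Eisenberg and Gale (1959). Part 3, with strategy set $\mathcal B$, shows that for a fixed population the heuristic of Acharya et al. reaches expected error $O(\varepsilon+1/n)$ in $n\log(1/\varepsilon)$ steps. Part 4 shows that equilibrium welfare can be made arbitrarily close to that of showing every user their favorite feature. The cost is a larger value of $R$.

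*Proof.* (1) The payoff of content $s$ is $\sum_ka_kw_k(s)/Z_k$ minus a term independent of $s$. So $\nu$ is an equilibrium if and only if
$$\sum_k\frac{a_kw_k(s)}{Z_k(\nu)}\le A\qquad\text{for all }s\in\mathcal S.\tag{5}$$
This is the first-order condition for maximizing the concave function $\Phi$, and a maximizer $\nu^*$ exists by compactness. Since $\Phi$ is strictly concave and strictly increasing in $(Z_k)_k$, the utilities $W^*$ are unique and Pareto optimal.

Let $q_k=Z_k(\nu)/Z_k(\nu^*)\le R$. Integrating (5) for $\nu^*$ against $\nu$ gives $\sum_ka_k(q_k-1)\le0$. Therefore
$$\operatorname{Err}(\nu)\ge\sum_ka_k(q_k-1-\log q_k)\ge\sum_k\frac{a_k(q_k-1)^2}{2R^2}.$$
It remains to note that $q_k-1=(W_k-W_k^*)/(a_k-W_k)$ and $0<a_k-W_k\le2a_k$.

(2) Suppose that producer $i$ changes its weight for user $k$ from $w$ to $w'$, while the other weights sum to $S$. Its payoff from this user is $(a_kw-1)/(w+S)$, and
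$$\frac{d}{dw}\Big[a_k\log(w+S)-\frac{a_kw-1}{w+S}\Big]=\frac{a_kw-1}{(w+S)^2}.$$
We have $|a_kw-1|\le a_kw$ and $w+S\ge n\min w_k$. So under any unilateral move,
$$\big|(\text{change in }\Phi)-(\text{change in }u_i)\big|\le AR^2/n^2.\tag{6}$$
With $\xi=(w'-w)/(w+S)$, we also have $\log(1+\xi)\ge\xi-\xi^2/(1+\xi)\ge\xi-R^2/n^2$. Draw the deviation $s'$ from $\nu^*$ and sum over producers. This gives
$$\begin{aligned}\sum_i\mathbb E\big[u_i(s',s_{-i})-u_i(s)\big]&\ge\sum_ka_k\Big(\frac{Z_k(\nu^*)}{Z_k(s)}-1\Big)-\frac{2AR^2}n\\&\ge\operatorname{Err}(s)-\frac{2AR^2}n.\end{aligned}\tag{7}$$
Averaging (7) over time proves part 2.

(3) Best-response gains are non-negative, so the mover's expected gain is at least the average gain over all $n$ producers. By (6) and (7),
$$\mathbb E\big[\operatorname{Err}(s^{t+1})\mid s^t\big]\le(1-1/n)\operatorname{Err}(s^t)+3AR^2/n^2.$$
By (7), this also holds when nobody can improve. Iterate, using $\operatorname{Err}(s^0)\le A\log R$.

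(4) If $f$ is a favorite feature of user $k$, then $a_kw_k(e_f)=(1+\tau)/\tau$. Summing (5) over $s\in\mathcal B$ gives $\frac{1+\tau}\tau\sum_k(a_k-W_k^*)\le dA$. Now substitute $A=(1+\tau)\sum_k\|c_k\|_\infty$. ∎

## 5 Equilibria and Dynamics under the Other Rules

We return to the model of Section 2. The next theorem makes no complexity assumption. Recall from (3) the affine embedding $X$ of $[-1,1]^m$ in the simplex on $4m$ features.

**Theorem 5.1 (Universality).** Let $\phi$ be admissible and not inverse-gap, and let $m\ge1$ and $\eta>0$.

(a) For every nonempty compact $C\subseteq[-1,1]^m$, there is a finite population in dimension $4m$ whose equilibrium set is within Hausdorff distance $\eta$ of $X(C)$.

(b) For every Lipschitz vector field $V$ on $\mathbb R^m$ and every $T>0$, there are a finite population in dimension $4m$ and a time scale $\lambda>0$ with the following property. If a solution $\hat y$ of $\dot y=V(y)$ stays in $[-\frac13,\frac13]^m$ during $[0,T]$, then the replicator trajectory from $X(\hat y(0))$ satisfies $\|x(\lambda t)-X(\hat y(t))\|_2\le\eta$ for all $t\in[0,T]$.

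(c) There are a finite population in dimension $8$ and constants $\varepsilon,\kappa>0$ with two properties. First, the replicator trajectory from the uniform point stays at distance at least $\varepsilon$ from every equilibrium. Second, for all large $n$, with probability at least $1-e^{-\kappa n}$, best-response dynamics visit no $(1+\varepsilon)$-NE in their first $e^{\kappa n}$ steps.

Thus the uniqueness and fast convergence observed by Acharya et al. depend on their user populations. No softmax temperature, however high, guarantees either property.

### 5.1 Proof of Theorem 5.1

**Realizing a prescribed field.** We use the anchors of Section 3.1. We first show that the field $D$ in (4) can be essentially arbitrary.

**Claim 5.2.** Let $F:[-1,1]^m\to\mathbb R^m$ be continuous, and let $\eta'>0$. There are finitely many users, with positive scores and positive rational weights, such that $\|D(X(y))-F(y)\|_\infty\le\eta'$ for all $y\in[-1,1]^m$.

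*Proof.* Apply Claim 3.6 with $\bar z=1/(4m)$. Slightly varying the first entry of the actuator gives a path $(P_t)_{t\in[-1,1]}$ with $h[P_t]>0$ and $\phi[P_{-1}]<0<\phi[P_1]$.

Fix a block $i$. For $t\in[-1,1]^m$, consider the user with pattern $P_{t_i}$ on block $i$ and pattern $Q_{t_j}$ on each block $j\ne i$. This user's denominator has the form
$$Z(X(y))=Z(X(0))\,\big(1+\theta(t)^\top y\big).$$
The user's contribution to $D(X(y))$ is a positive multiple of $e_i/(1+\theta(t)^\top y)$.

The map $\theta$ is continuous. Its coordinate $\theta_j$ is negative on the face $t_j=-1$ and positive on the face $t_j=1$. By compactness and the Poincaré–Miranda theorem, the image of $\theta$ contains a neighborhood of $0$. Mirroring all of the user's patterns replaces $e_i$ by $-e_i$ and $\theta$ by $-\theta$.

Positive combinations of users therefore realize, in each coordinate separately, the linear span of the functions $1/(1+\theta^\top y)$ with $\theta$ near $0$. Suppose that a signed measure on the cube annihilates all these functions. Differentiating at $\theta=0$ shows that all its moments vanish, so it is zero. By the Hahn–Banach theorem, the span is dense in the continuous functions. Finally, round the weights to rationals. ∎

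In each part below, we fix $F$, then choose $L$ by Claim 5.2, and then take $\delta$ small. Implied constants may depend on $L$. Since its users have positive scores, $L$ is smooth on $\Delta$. We write $\operatorname{osc}U=\max_fU_f-\min_fU_f$.

**Proof of (a).** By approximation, we may assume that $C=\{p_0,\dots,p_J\}$ is a finite subset of $(-1,1)^m$. Take $r<\eta/4$ so small that the closed cubes of radius $2r$ around the $p_j$ are disjoint and lie in $(-1,1)^m$. Choose a continuous $F$ that equals $p_j-y$ on the cube of radius $r$ around each $p_j$, and equals $p_0-y$ outside all the larger cubes. Let $\eta'=r/4$.

By Claim 3.5, every equilibrium has $\|x^\perp\|_2=O(\sqrt\delta)$. So every limit point of equilibria as $\delta\to0$ has the form $X(y)$. Suppose that $y$ lies outside the larger cubes. Then $|p_{0,i}-y_i|\ge2r$ for some $i$, say $y_i\le p_{0,i}-2r$. At the nearby equilibria we have $D_i>0$, so some negative feature of block $i$ is unused. This forces $y_i=1$, a contradiction. Hence, for small $\delta$, all equilibria are within $\eta$ of $X(C)$.

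Conversely, fix $j$ and let
$$\mathcal K=\{x\in\Delta:\ \|y(x)-p_j\|_\infty\le r,\ \|x^\perp\|_2\le r'\}.$$
Here $r'>0$ is so small that all points of $\mathcal K$ have positive coordinates. Apply Brouwer's theorem to the map that projects $x+U(x)$ onto the convex set $\mathcal K$. It gives $x\in\mathcal K$ with $U(x)^\top(z-x)\le0$ for all $z\in\mathcal K$.

Taking $z=X(y(x))$ and using Claim 3.5 gives $\|x^\perp\|_2=O(\delta)$. If $y_i(x)=p_{j,i}\pm r$, then $\pm D_i(x)<0$, and a small step in the direction $\mp\chi_i$ violates the inequality. So $x$ lies in the relative interior of $\mathcal K$. All the $U_f(x)$ are then equal, and $x$ is an equilibrium within $\eta$ of $X(p_j)$. ∎

**Barriers for the dynamics.** Let
$$\mathcal T=\{x\in\Delta:\ \|y(x)\|_\infty\le\tfrac12,\ G(x)\le\delta^{3/2}\},\qquad\mu=\frac1{10m}.$$
On $\mathcal T$ we have $\|x^\perp\|_2=O(\delta^{3/4})$. For small $\delta$, it follows that all $x_f\ge\mu$ and that $\|D(x)-F(y(x))\|_\infty\le2\eta'$ there.

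**Claim 5.3.** Fix $\delta$. Let $\mathcal Z\subseteq\mathcal T$ be compact, and let $\Psi$ be smooth near $\mathcal Z$. Suppose that on $\mathcal Z$ we have $\operatorname{osc}U>0$ and
$$|(\nabla\Psi-U)^\top\xi|\le\tfrac\mu4\,(\operatorname{osc}U)\,\|\xi\|_1\qquad\text{whenever }\mathbf 1^\top\xi=0.$$
Then $\Psi$ increases along replicator trajectories in $\mathcal Z$. Moreover, for each $\beta>0$, best-response dynamics started in $\mathcal Z$ have probability $e^{-\Omega(n)}$ of lowering $\Psi$ by $\beta$ at or before their first exit from $\mathcal Z$.

*Proof.* Let $\sigma^2$ be the variance of $U_f$ when $f$ is drawn from $x$. For the replicator dynamics, $U^\top\dot x=\sigma^2$ and $\|\dot x\|_1\le\sigma$. Also $\sigma\ge\sqrt{\mu/2}\,\operatorname{osc}U$. Together these give $\dot\Psi>0$.

With $n$ producers, $n$ times the payoff from moving to feature $g$ is $U_g(x)+O(1/n)$. So the mover chooses a feature within $O(1/n)$ of the best. For large $n$, all producers on a worst feature can improve, so the mover is one of them with probability at least $\mu$. The step $\xi$ therefore satisfies $\|\xi\|_1=2/n$ and
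$$n\,\mathbb E[U^\top\xi]\ge\mu\operatorname{osc}U-O(1/n).$$
Hence the increments of $n\Psi$ are bounded, and their conditional means are at least a positive constant. For a small constant $\lambda>0$, the inequality $e^{-z}\le1-z+z^2$ on $[-1,1]$ shows that $e^{-\lambda n\Psi}$, stopped on exit, is a supermartingale. The maximal inequality bounds the probability in question by $e^{-\lambda n\beta}$. ∎

Call $\{x\in\mathcal T:G(x)\ge\frac12\delta^{3/2}\}$ the *wall*. Claim 3.5 gives $G\le(\operatorname{osc}H)\|x^\perp\|_1$ and $\|x^\perp\|_1=O(\sqrt G)$. So on the wall, $\operatorname{osc}U=\Omega(\delta^{3/4})$. Since $\nabla(-G)-U=-\delta L$, Claim 5.3 applies to the wall with $\Psi=-G$ when $\delta$ is small. In particular, a replicator trajectory that starts with $G=0$ remains in $\mathcal T$ for as long as $\|y(x)\|_\infty\le\frac12$.

**Proof of (b).** Choose a continuous $F$ with $F_i(y)=4V_i(y)/(1-y_i^2)$ on $[-\frac12,\frac12]^m$. Put
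$$Y_i(x)=\tanh\big(\tfrac14\,\chi_i^\top\log x\big),$$
with the logarithm taken coordinatewise. Then $Y(X(y))=y$, so $Y(x)=y(x)+O(\delta^{3/4})$ on $\mathcal T$. By (4), the replicator dynamics give
$$\dot Y_i=\tfrac\delta4\,(1-Y_i^2)\,D_i(x).$$
For small $\delta$, it follows that $\|\delta^{-1}\dot Y-V(Y)\|_\infty\le\eta'$ on $\mathcal T$.

While the trajectory is in $\mathcal T$, Grönwall's inequality gives $\|Y(x(t/\delta))-\hat y(t)\|_\infty\le C'\eta'$ for $t\le T$. The constant $C'$ depends only on $V$ and $T$. Take $\eta'$ small, and then $\delta$ small. The trajectory then cannot reach $\|y(x)\|_\infty=\frac12$ by time $T/\delta$, and (b) follows. ∎

**Proof of (c).** Let $m=2$, so that $\mu=1/20$, and let $r(y)=\|y-(0.15,0)\|_2$. The annulus $0.05\le r\le0.25$ lies in $[-0.4,0.4]^2$. Choose a continuous $F$ that has unit length on the annulus, with
$$F=\nabla r\ \text{ for }0.05\le r\le0.1,\qquad F=-\nabla r\ \text{ for }0.2\le r\le0.25.$$
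Such a field is obtained by rotating $\nabla r$ through a half turn as $r$ goes from $0.1$ to $0.2$. Take $\eta'=10^{-3}$, and let $\mathcal A$ be the set of $x\in\mathcal T$ with $y(x)$ in the annulus.

At each point of $\mathcal A$, some $|D_i|$ is at least $0.7$, so $\operatorname{osc}U\ge\delta/3$. All features are in use on $\mathcal A$. The equilibrium set is closed, by the lower bound on $Z_k$ in Appendix A. Hence, for some $\varepsilon>0$, the compact set $\mathcal A$ is at distance at least $\varepsilon$ from all equilibria, and for large $n$ it contains no $(1+\varepsilon)$-NE. It remains to show that the dynamics stay in $\mathcal A$.

Let $\mathcal Z_+$ and $\mathcal Z_-$ be the parts of $\mathcal A$ where $r\le0.1$ and $r\ge0.2$, respectively. Define
$$\Psi_\pm(x)=-G(x)+\delta\Big(L(x)^\top x^\perp\pm\tfrac18\,r(y(x))\Big).$$
In a direction $\xi$, the derivative of $y_i$ is $2\chi_i^\top\xi$, and the derivative of $x^\perp$ is $\xi-\frac14\sum_i(\chi_i^\top\xi)\chi_i$. So on $\mathcal Z_\pm$,
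$$(\nabla\Psi_\pm-U)^\top\xi=\frac\delta4\sum_i(F_i-D_i)\,\chi_i^\top\xi+O(\delta^{7/4})\,\|\xi\|_1.$$
For small $\delta$, this is at most $10^{-3}\delta\|\xi\|_1$ in absolute value. On the other hand, $\frac\mu4\operatorname{osc}U\ge\delta/240$. Hence Claim 5.3 applies to both zones.

The uniform point $X(0)$ has $G=0$ and $r=0.15$. A path from near this point can leave $\mathcal A$ only by crossing the wall, $\mathcal Z_+$ or $\mathcal Z_-$ completely. Crossing the wall lowers $-G$ by $\frac12\delta^{3/2}$. Crossing $\mathcal Z_\pm$ lowers $\Psi_\pm$ by at least $\delta/160-O(\delta^{3/2})$. Fix $\delta$ so small that this is positive. By Claim 5.3, the replicator trajectory never leaves $\mathcal A$.

For best-response dynamics, these decreases change by only $O(1/n)$. By Hoeffding's inequality, the random start lies in $\mathcal A$ and outside all three zones with probability $1-e^{-\Omega(n)}$. By Claim 5.3, each entry into a zone leads to a crossing with probability $e^{-\Omega(n)}$. For small enough $\kappa$, a union bound over the three zones and the first $e^{\kappa n}$ entry times finishes the proof. ∎

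## 6 Conclusion

Among admissible rules, one algebraic condition decides whether a large engagement market is predictable in the worst case: whether $z\phi(z)$ is an affine function of $\phi(z)$. The inverse-gap rules satisfy it, and their equilibria solve a convex program. Softmax, linear-proportional serving and all other admissible rules violate it. Their equilibria are PPAD-hard to compute, and their replicator dynamics can imitate arbitrary flows.

**Limitations.** The negative results are worst-case statements. Their populations contain zero coordinates, as the single-minded and sparse populations of Acharya et al. do. The large-factor lower bounds concern single-feature profiles. For unrestricted profiles, we prove hardness only at inverse-polynomial accuracy.

Theorem 4.1 controls user utilities, and does not assert that a finite game has an exact pure equilibrium. Top-$k$ and greedy serving are outside our class. We have not evaluated the inverse-gap rule on data.

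## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- K. Acharya, V. Vangala, J. Wang and J. Ziani. Producers equilibria and dynamics in engagement-driven recommender systems. TMLR, 2025. arXiv:2401.16641.
- G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.
- O. Ben-Porat and M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. NeurIPS, 2018.
- M. Bichler, A. Ghosh and R. Sahitaj. Computing equilibria in discrete Tullock contests. arXiv:2612.35232, 2026.
- A. Blum, E. Even-Dar and K. Ligett. Routing without regret. PODC, 2006.
- O. Candogan, A. Ozdaglar and P. Parrilo. Dynamics in near-potential games. Games and Economic Behavior, 2013.
- X. Chen, D. Paparas and M. Yannakakis. The complexity of non-monotone markets. Journal of the ACM, 2017.
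- C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. SIAM Journal on Computing, 2009.
- G. Debreu. Excess demand functions. Journal of Mathematical Economics, 1974.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022. arXiv:2209.15149.
- E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. Annals of Mathematical Statistics, 1959.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM Journal on Computing, 2010.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- J. Hron, K. Krauth, M. Jordan, N. Kilbertus and S. Dean. Modeling content creator incentives on algorithm-curated platforms. ICLR, 2023.
- M. Jagadeesan, N. Garg and J. Steinhardt. Supply-side equilibria in recommender systems. NeurIPS, 2023.
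- R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. EC, 2003.
- O. Madmon, I. Pipano, I. Reinman and M. Tennenholtz. On the convergence of no-regret dynamics in information retrieval games with proportional ranking functions. arXiv:2405.11517, 2024.
- A. Mas-Colell. On the equilibrium price set of an exchange economy. Journal of Mathematical Economics, 1977.
- A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. STOC, 2008.
- F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. How bad is top-K recommendation under competing content creators? ICML, 2023a.
- F. Yao, C. Li, K. A. Sankararaman, Y. Liao, Y. Zhu, Q. Wang, H. Wang and H. Xu. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? NeurIPS, 2023b.

## A Omitted Proofs

Write $\phi_k=\phi(\|c_k\|_\infty)$. By analyticity, $\phi_k$ is at least a constant times a fixed power of $\gamma$. Considering user $k$'s favorite feature, and using that scores are at most $1$, we have for $x\in\Delta$
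$$\max_fU_f(x)\ge\frac{\gamma\phi_k}{Z_k(x)}\ge\gamma,\qquad x^\top U(x)\le K.\tag{8}$$
In particular, every $\alpha$-equilibrium satisfies $Z_k(x)\ge\gamma\phi_k/(\alpha K)$.

**Claim A.1 (Pruning).** Let $0<\varepsilon\le1$. Suppose that $Z_k(x)\ge\phi_k/B$ for all $k$, and that $\operatorname{gap}(x)\le\gamma\theta^2$, where $\theta=\varepsilon/(6B)$. Then $x$ can be converted to a $(1+\varepsilon)$-equilibrium in polynomial time.

*Proof.* Call $\max_gU_g-U_f$ the deficit of $f$. Using finite-precision evaluation, delete every feature with deficit above $2\gamma\theta$ and none with deficit below $\gamma\theta$. The deleted mass is at most $\theta$. Each $Z_k$ is therefore multiplied by a factor in $[1-\theta B,1]$.

By (8), each remaining feature had $U_f\ge(1-2\theta)\max_gU_g$. Renormalizing does not change ratios of payoffs. So the resulting approximation factor is at most $\big((1-2\theta)(1-\theta B)\big)^{-1}\le1+\varepsilon$. ∎

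### A.1 Proof of Lemma 2.3

**(a)** Define $\tilde U$ by replacing each $Z_k$ with $\max\{Z_k,\gamma\phi_k/(3K)\}$. The inequalities (8) still hold with these denominators. So wherever the gap of $\tilde U$ is at most $K$, they are at least $\gamma\phi_k/(2K)$, and $\tilde U=U$.

Let $x'$ be the Euclidean projection of $x+\tilde U(x)$ onto $\Delta$. The optimality condition for the projection shows that the gap of $\tilde U$ at $x$ is at most $(\|\tilde U(x)\|_2+2)\|x'-x\|_2$. Brouwer's theorem therefore gives an equilibrium.

The map $x\mapsto x'$ is computable to any precision in polynomial time, and its Lipschitz constant is polynomial in $d$, $K$ and $1/\gamma$. For such a map, finding a point that moves by at most a given rational amount is in PPAD (Etessami and Yannakakis, 2010). Now apply Claim A.1.

**(b)** Put $B=\alpha K/\gamma$. Let $s\in\mathcal S^n$ be any $\alpha$-NE with $n\ge2B$, and let $\hat Z_k=\frac1n\sum_i\phi(c_k^\top s_i)$. Some producer earns at most $K/n$. By moving to user $k$'s favorite feature, it would earn at least $\gamma\phi_k/(n\hat Z_k+\phi_k)$. Hence
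$$\hat Z_k\ge\frac{\phi_k}{2B},\qquad\text{and so}\qquad n\,u_i(e_g,s_{-i})\ge\frac1{1+2B/n}\sum_k\frac{h(c_k(g))}{\hat Z_k}\quad\text{for all }i,g.\tag{9}$$
For a single-feature profile, this proves the first assertion.

Conversely, let $x$ be an $\alpha$-equilibrium, so that $Z_k(x)\ge\phi_k/B$. Round each $nx_f$ to an adjacent integer, preserving the sum and the zeros. Both before and after a unilateral deviation, user $k$'s total weight is within $(d+1)\phi_k$ of $nZ_k(x)$. This is a relative error of at most $\theta=(d+1)B/n\le\varepsilon/3$. By (1), a deviation gains at most a factor $\alpha(1+\theta)/(1-\theta)\le(1+\varepsilon)\alpha$.

**(c)** Put $B=2K/\gamma$. For large $C$ we have $n\ge2B$, so (9) applies. Let
$$\hat U(s')=\sum_k\frac{h(c_k^\top s')}{\hat Z_k},\qquad\lambda=\max_f\hat U(e_f)\in[\gamma,2BK].$$
By (9), every producer has $\hat U(s_i)\ge\lambda-\zeta'$, where $\zeta'=6B^2K\zeta$.

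Let $\xi_i$ be the random element of $\{0\}\cup\mathcal B$ with mean $s_i$. By convexity,
$$\lambda-\zeta'\le\hat U(s_i)\le\mathbb E\,\hat U(\xi_i)\le\lambda\Pr[\xi_i\ne0].$$
So $\Pr[\xi_i=0]\le\zeta'/\gamma$. Also, each Jensen gap $\mathbb E\,h(c_k^\top\xi_i)-h(c_k^\top s_i)$ is at most $\phi(1)\zeta'$.

The function $h''$ is analytic and non-negative. It is not identically zero, since $\phi$ is not constant. It therefore has finitely many zeros in $[0,1]$, each of finite order. Integrating twice gives constants $\kappa>0$ and $p\ge2$ with
$$h(z')-h(z)-h'(z)(z'-z)\ge\kappa|z'-z|^p\qquad\text{for }z,z'\in[0,1].$$
Hence $\mathbb E|c_k^\top\xi_i-c_k^\top s_i|=O\big((\zeta')^{1/p}\big)$.

Replace the outcome $0$ of each $\xi_i$ by $e_1$, and let $x\in\Delta$ be the average of the resulting means. Since $\phi$ is Lipschitz,
$$|Z_k(x)-\hat Z_k|=O\big((\zeta')^{1/p}+\zeta'/\gamma\big),\qquad\sum_fx_f\hat U(e_f)\ge\lambda-\zeta'.$$
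By (9), $1/\hat Z_k$ is bounded by a fixed polynomial in $K/\gamma$. So if $C$ is large enough, then $Z_k(x)\ge\phi_k/(4B)$ and $\operatorname{gap}(x)\le\gamma\,(\varepsilon/(24B))^2$. Claim A.1 completes the proof. ∎
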